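# Two-Cycles and an Exact Convergence Criterion for Composite Gradient-Projection Schemes with Steps up to 2/L

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study an explicit composite scheme for convex minimization with consistent equilibrium and inclusion constraints in Hilbert space, without its asymptotic regularity hypothesis. The gradient is $1/L$-inverse-strongly monotone, the steps lie in $(0,2/L]$ and stay away from zero, and the nonnegative control sequence need only tend to zero and have divergent sum. We prove that the iterates are relatively compact in norm and follow an explicit iteration on the convex set of two-cycles of the gradient-projection mapping with step $2/L$. They converge if and only if an even–odd imbalance of the parameters is at most a threshold determined by the problem. Above the threshold we give a sharp asymptotic error bound. For parameters with a limiting parity bias and asymptotically proportional damping, we identify the limiting two-cycle.

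**Keywords:** gradient-projection algorithm; viscosity approximation; two-cycle; variational inclusion; generalized mixed equilibrium problem

**MSC:** 47H09; 47J20; 47J25; 90C25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Consider the minimization problem
$$\min_{x\in C}f(x),\tag{1}$$
where $f$ is convex and $\nabla f$ is $\frac1L$-inverse-strongly monotone. Its solution set is denoted by $\Xi$.

Xu [1] obtained strong convergence by adding a viscosity term to the gradient-projection algorithm, with steps $\lambda_n$ in a compact subinterval of $(0,2/L)$. Ceng, Ansari and Yao [2] wrote
$$P_C(I-\lambda_n\nabla f)=s_nI+(1-s_n)T_n,\qquad s_n=\frac{2-\lambda_nL}{4},\tag{2}$$
and used the same number $s_n$ as the viscosity weight. They proved strong convergence under
$$\text{(C1)}\ \ s_n\to0,\qquad\text{(C2)}\ \ \sum_ns_n=\infty,$$
together with either $\sum_n|s_{n+1}-s_n|<\infty$ or $s_{n+1}/s_n\to1$.

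Ceng, Postolache, Wen and Yao [3] added finitely many generalized mixed equilibrium problems (GMEPs) and variational inclusions as constraints. With $S_n$ denoting the product of the corresponding forward–backward mappings, their explicit scheme is
$$\begin{cases}y_n=\alpha_n\gamma T_nS_nx_n+(I-\alpha_n\mu F)Vx_n,\\ x_{n+1}=P_C[(I-s_nA)T_nS_nx_n+s_ny_n].\end{cases}\tag{3}$$
Here $V$ is nonexpansive, $F$ is Lipschitz and strongly monotone, $A$ is linear and strongly positive with constant $\bar\gamma\in(1,2)$, and $\alpha_n\to0$. Let $\Omega\neq\emptyset$ be the set of points of $\Xi$ that satisfy all the constraints. By [3, Theorem 3], $x_n$ converges strongly to the solution $\tilde x\in\Omega$ of
$$\langle(A-V)\tilde x,p-\tilde x\rangle\ge0,\quad\forall p\in\Omega,\tag{4}$$
provided that (C1) and (C2) hold and
$$x_{n+1}-x_n\rightharpoonup0.\tag{5}$$
Hypothesis (5), used also by Jung [4], concerns the iterates and not the data.

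The coupling (2) forces $\lambda_n\to2/L$, and the limit mapping $T=P_C(I-\frac2L\nabla f)$ need not be averaged. This suggests the following question.

*For which problems and parameters does (5) hold, and what does the scheme do when (5) fails?*

The general theory of Halpern's iteration [5] supplies sufficient conditions on the weights [6,7]. Conditions (C1) and (C2) suffice for averaged mappings [8,9], but not for all nonexpansive mappings (see Suzuki [10]). Sulaver [11] recently found sharp thresholds at the opposite end, where a resolvent parameter tends to zero. These results do not describe nonconvergent iterates at the step $2/L$.

In this paper we answer the question for a scheme that contains (3) and allows any steps in $(0,2/L]$ that stay away from zero. Let $D$ be the set of points on two-cycles of $T$ that satisfy the constraints, fixed points included. Under the standing assumptions of Section 3, which ask only (C1) and (C2) of the weights $s_n\in[0,1)$, we prove the following.

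- The iterates are relatively compact in norm, and they are asymptotic to an explicit iteration on $D$ (Theorem 1).
- There are a number $\beta\in[0,1]$ depending only on the parameters and a number $\beta_*\in[0,1]$ depending only on the problem such that
$$x_n\to\tilde x\iff(5)\iff\beta\le\beta_*.$$
There is also a sharp bound for $\limsup_n\|x_n-\tilde x\|$, proportional to $(\beta-\beta_*)^+$ (Theorem 2).
- For (3), if the weights have a limiting parity bias, then the even and odd iterates converge strongly to a two-cycle that solves a variational inequality on $D$ (Theorem 3). Its midpoint lies in $\Omega$ but can differ from $\tilde x$, so averaging consecutive iterates does not repair the scheme.

To our knowledge, neither a necessary and sufficient condition for a given problem nor a description of the nonconvergent case was previously available for these schemes. Example 2 shows that the results fail if $\nabla f$ is replaced by a general inverse-strongly monotone mapping.

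Two ideas are borrowed. That symmetry leads to period two goes back to Goles and Olivos [12]; two-cycles of gradient descent with large steps are studied in [13]. Our window sums are modelled on the Kushner–Clark condition of stochastic approximation [14,15], and we handle them with Lindley's recursion [16].

## 2. Preliminaries

A mapping $B:C\to H$ is $\eta$-inverse-strongly monotone ($\eta$-ism) if $\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2$ for all $x,y\in C$. We write $t^\pm=\max\{\pm t,0\}$. The symbol $o(s_n)$ means $s_n$ times a null sequence, and $M$ denotes a constant that may change from line to line.

For a nonempty closed convex set $K$ and $b\in K$, we have $\langle x-P_Kx,b-P_Kx\rangle\le0$, that is,
$$\|P_Kx-b\|^2\le\langle x-b,P_Kx-b\rangle.\tag{6}$$

**Lemma 1** ([17, Chapter 4]). *Let $K$ be closed and convex and let $U:K\to H$ be nonexpansive. Then $\mathrm{Fix}(U)$ is closed and convex. If $y_k\rightharpoonup y$ and $y_k-Uy_k\to0$, then $Uy=y$.*

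The next statement is the lemma of Xu [7], applied to $(a_n-c)^+$ with $c>\limsup_n\zeta_n$.

**Lemma 2.** *Let $t_n\in[0,1]$ with $\sum_nt_n=\infty$. If real sequences satisfy $a_{n+1}\le(1-t_n)a_n+t_n\zeta_n$ for large $n$, then $\limsup_na_n\le\limsup_n\zeta_n$.*

**Lemma 3.** *Let $\mathcal M$ be maximal monotone with domain in $C$, let $B:C\to H$ be $\eta$-ism, and put $Q_r=(I+r\mathcal M)^{-1}(I-rB)$ for $0<r\le2\eta$. For $v,v'\in C$, set $p=(v-Q_rv)-(v'-Q_rv')$ and*
$$X=r(2\eta-r)\|Bv-Bv'\|^2+\|p-r(Bv-Bv')\|^2.$$
*Then*
$$\Big(1-\frac r{2\eta}\Big)\|p\|^2\le X\le\|v-v'\|^2-\|Q_rv-Q_rv'\|^2.\tag{7}$$
*Moreover, $\|v-Q_rv\|$ is nondecreasing in $r$.*

**Proof.** These facts are standard. The left inequality is the Cauchy–Schwarz inequality. The right one follows from the firm nonexpansiveness of the resolvent and the ism property.

Put $u_r=v-Q_rv$, so that $u_r/r-Bv\in\mathcal M(Q_rv)$. Monotonicity gives $\langle u_r/r-u_t/t,u_t-u_r\rangle\ge0$. Hence
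$$(\|u_t\|-\|u_r\|)\big(\|u_t\|/t-\|u_r\|/r\big)\le0,$$
which forces $\|u_t\|\le\|u_r\|$ when $t\le r$. □

**Remark 1.** GMEPs are covered by Lemma 3. For a monotone bifunction $\Theta$ and a convex function $\varphi$ as in [3], define
$$\mathcal My=\{\xi:\Theta(y,z)+\varphi(z)-\varphi(y)\ge\langle\xi,z-y\rangle\ \ \forall z\in C\},\quad y\in C\cap\operatorname{dom}\varphi.$$
This operator is monotone. Its resolvent is the mapping $T_r^{(\Theta,\varphi)}$, which is defined on all of $H$ [3, Proposition 2]. Thus $\mathcal M$ is maximal monotone, and the GMEP with data $(\Theta,\varphi,B)$ is the inclusion $0\in Bx+\mathcal Mx$.

The next lemma says that a nonexpansive gradient is almost symmetric where it is almost isometric.

**Lemma 4.** *Let $0\in C$, and let $N=\nabla\psi:C\to H$ be nonexpansive with $N0=0$. Put $e(x,y)=\|x-y\|^2-\|Nx-Ny\|^2$. Then, for $x,y\in C$,*
$$|\langle Nx,y\rangle-\langle Ny,x\rangle|\le\|x\|\sqrt{e(x,0)}+\|y\|\sqrt{e(y,0)}+\|x-y\|\sqrt{e(x,y)}.$$

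**Proof.** For $x_t=(1-t)x+ty$ with $t\in[0,1]$, we have
$$\begin{aligned}\|Nx_t-(1-t)Nx-tNy\|^2&=(1-t)\|Nx_t-Nx\|^2+t\|Nx_t-Ny\|^2-t(1-t)\|Nx-Ny\|^2\\&\le t(1-t)e(x,y).\end{aligned}$$
Integration along the segment gives
$$\big|\psi(y)-\psi(x)-\tfrac12\langle Nx+Ny,y-x\rangle\big|\le\tfrac12\|x-y\|\sqrt{e(x,y)}.$$
Add these estimates along the closed path $0\to x\to y\to0$. □

Let $s_n\ge0$ satisfy (C1) and (C2), let $0\le\varepsilon_n\le\bar\varepsilon<1$, and put $\tau_n=s_n+\varepsilon_n$.

**Definition 1.** A *window* is a finite interval $W$ of nonnegative integers with $\sum_{k\in W}\tau_k\le1$. Limits over windows are taken as $\min W\to\infty$. The *imbalance* of the parameters is the least number $\beta\ge0$ such that
$$\limsup_W\Big(\Big|\sum_{k\in W}(-1)^ks_k\Big|-\beta\sum_{k\in W}s_k\Big)\le0.\tag{8}$$
The admissible numbers form a closed half-line containing $1$, so $\beta\in[0,1]$.

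**Lemma 5.** *Let $\sigma_n\le2s_n$ and $\limsup_W\sum_{k\in W}\sigma_k\le0$. Let $\phi_n\ge0$ be bounded, let $\xi_n\ge0$, and suppose that, for large $n$,*
$$\phi_n-(1-\tau_n)\phi_{n+1}\le M(s_n+\varepsilon_n\xi_n).$$
*Then for every $c>0$ there is a sequence $\chi_n\to0$ such that, for large $n$,*
$$\sigma_n\phi_{n+1}\le\chi_{n+1}-\chi_n+c\,\varepsilon_n\xi_n^2+o(s_n).$$

**Proof.** Choose $n_0$ and $\bar\tau<1$ with $\tau_n\le\bar\tau$ for $n\ge n_0$. Define
$$b_{n_0}=0,\qquad b_{n+1}=\big((1-\tau_n)b_n+\sigma_n\big)^+.$$

We first show that $b_n\to0$. Given $\zeta>0$, choose $n_1\ge n_0$ so that every window in $[n_1,\infty)$ has $\sum\sigma_k\le\zeta$. For such a window $\{i,\dots,n\}$, put $\pi_k=\prod_{k<j\le n}(1-\tau_j)$. Unfolding the recursion gives
$$b_{n+1}\le\pi_{i-1}b_i+\max_{i\le j\le n+1}\sum_{k=j}^n\pi_k\sigma_k\le\pi_{i-1}b_i+\zeta.$$
The last step is Abel summation, since $\pi_k$ increases to $\pi_n=1$.

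Divide $[n_1,\infty)$ into consecutive maximal windows. Each has $\sum\tau_k\ge1-\bar\tau$, so its factor $\pi_{i-1}$ is at most $e^{\bar\tau-1}$. Hence $\limsup_nb_n\le\zeta+\zeta/(1-e^{\bar\tau-1})$. As $\zeta$ is arbitrary, $b_n\to0$.

Since $\sigma_n\le b_{n+1}-(1-\tau_n)b_n$, we obtain
$$\begin{aligned}\sigma_n\phi_{n+1}&\le\phi_{n+1}b_{n+1}-\phi_nb_n+Mb_n(s_n+\varepsilon_n\xi_n)\\&\le\phi_{n+1}b_{n+1}-\phi_nb_n+c\,\varepsilon_n\xi_n^2+\frac{M^2}{4c}\tau_nb_n^2+o(s_n).\end{aligned}$$
Squaring $b_{n+1}\le(1-\tau_n)b_n+2s_n$ yields $\tau_nb_n^2\le b_n^2-b_{n+1}^2+o(s_n)$. Thus we may take $\chi_n=\phi_nb_n-\frac{M^2}{4c}b_n^2$. □

## 3. Main Results

The following assumptions are in force throughout this section.

**(H1)** $f:C\to\mathbb R$ is convex and continuously differentiable, and $\nabla f$ is $\frac1L$-ism. This is the property used in [3]. By the Baillon–Haddad theorem [17], it holds if $f$ is convex on $H$ with $L$-Lipschitz gradient.

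**(H2)** For $i=1,\dots,J$, the operator $\mathcal M_i$ is maximal monotone with domain in $C$, the mapping $B_i:C\to H$ is $\eta_i$-ism, and $r_{i,n}\in[\underline r_i,\overline r_i]\subset(0,2\eta_i)$. We put
$$Q_{i,r}=(I+r\mathcal M_i)^{-1}(I-rB_i),\qquad S_n=Q_{J,r_{J,n}}\cdots Q_{1,r_{1,n}},$$
$$\Gamma=\{x\in C:0\in B_ix+\mathcal M_ix\text{ for all }i\},$$
and assume that $\Omega=\Gamma\cap\Xi\ne\emptyset$. The case $J=0$ is allowed.

**(H3)** $A:H\to H$ is Lipschitz and $\bar\gamma$-strongly monotone, $V:C\to H$ is $l$-Lipschitz, and $\kappa=\bar\gamma-l>0$.

**(H4)** The weights $s_n\in[0,1)$ satisfy (C1) and (C2). The steps are $\lambda_n=\frac2L(1-\varepsilon_n)$ with $0\le\varepsilon_n\le\bar\varepsilon<1$. For some $\theta_n\in[0,\varepsilon_n/2]$, the mapping $T_n$ is defined by
$$P_C(I-\lambda_n\nabla f)=\theta_nI+(1-\theta_n)T_n.$$

Given $x_0\in C$ and errors with $\|e_n\|=o(1+\|x_n\|)$, define
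$$\begin{cases}w_n=T_nS_nx_n,\\ x_{n+1}=P_C[(I-s_nA)w_n+s_nVx_n+s_ne_n].\end{cases}\tag{9}$$
By Remark 1, scheme (3) is the case $\varepsilon_n=2s_n$, $\theta_n=s_n$, $e_n=\alpha_n(\gamma w_n-\mu FVx_n)$. The choice $\theta_n=0$, $A=I$ gives the viscosity gradient-projection method, with the step $2/L$ allowed.

Let $\tilde x$ be the unique solution of (4), and put $g=(A-V)\tilde x$. With $T=P_C(I-\frac2L\nabla f)$, define
$$D=\{a\in\Gamma:Ta\in\Gamma,\ T^2a=a\},\qquad m(a)=\frac{a+Ta}2,\qquad d(a)=\frac{a-Ta}2.$$
Also put
$$\delta_n=\frac{\varepsilon_n-\theta_n}{1-\theta_n}\in\Big[\frac{\varepsilon_n}2,\varepsilon_n\Big],\qquad R_na=\delta_na+(1-\delta_n)Ta\quad(a\in D).$$
We shall compare (9) with the *reduced scheme*
$$z_0\in D,\qquad z_{n+1}=P_D[(I-s_nA)R_nz_n+s_nVz_n].\tag{10}$$

In the three propositions and in all proofs we translate so that $\tilde x=0$. We then set
$$q=\nabla f(0),\qquad N=I-\tfrac2L(\nabla f-q).$$
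The mapping $N$ is a nonexpansive gradient with $N0=0$, and $\langle q,x\rangle\ge0$ for all $x\in C$.

**Proposition 1.** *The mappings $S_n$ and $T_n$ are nonexpansive and fix $0$. For $x\in C$, put $v=S_nx$, $y=P_C(v-\lambda_n\nabla f(v))$ and $w=T_nv$. Then, with $M$ independent of $x$ and $n$,*
$$\|x-v\|^2+\sum_i\|x-Q_{i,\underline r_i}x\|^2+\|w-y\|^2+\|w-Nv\|^2+\langle q,y\rangle\le M(\|x\|^2-\|w\|^2).\tag{11}$$

**Proof.** Let $x^0=x$ and $x^i=Q_{i,r_{i,n}}x^{i-1}$. By Lemma 3, each factor is nonexpansive,
$$\sum_i\|x^i-x^{i-1}\|^2\le M(\|x\|^2-\|v\|^2),$$
and
$$\|x-Q_{i,\underline r_i}x\|\le\|x^i-x^{i-1}\|+2\|x-x^{i-1}\|.$$
This bounds the first two terms of (11) by $M(\|x\|^2-\|v\|^2)$.

We drop the index $n$ and apply Lemma 3 to $P_C(I-\lambda\nabla f)$, for which $1-\frac r{2\eta}=\varepsilon$. Take a second point $v'$ with corresponding $y'$ and $w'$. Since $\frac\theta{1-\theta}\le\frac\varepsilon{2-\varepsilon}$,
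$$(1-\theta)\big(\|v-v'\|^2-\|w-w'\|^2\big)=\|v-v'\|^2-\|y-y'\|^2-\frac\theta{1-\theta}\|p\|^2\ge\frac{1-\varepsilon}{2-\varepsilon}X.\tag{12}$$
So $T_n$ is nonexpansive.

Now take $v'=0$ and put $u=\varepsilon v+(1-\varepsilon)Nv$. Then
$$y=P_C(u-\lambda q),\qquad X=\varepsilon(1-\varepsilon)\|v-Nv\|^2+\|u-y\|^2.$$
By (6), $\|y\|^2\le\|u\|^2-\|u-y\|^2-2\lambda\langle q,y\rangle$. Hence
$$\|v\|^2-\|y\|^2\ge X+2\lambda\langle q,y\rangle.\tag{13}$$
Inserting (13) in the identity in (12) gives
$$\|v\|^2-\|w\|^2\ge\tfrac{1-\bar\varepsilon}2X+2\lambda\langle q,y\rangle.$$
Finally, $\|w-y\|\le\varepsilon\|v-y\|\le\sqrt X$ and $\|y-Nv\|\le\|y-u\|+\varepsilon\|v-Nv\|\le M\sqrt X$. These estimates prove (11). □

**Proposition 2.** *Let $E=\{x\in\Gamma:\langle q,x\rangle=0\}$.*

(i) *$D=\{a\in E:Na\in E,\ N^2a=a\}$, and $T=N$ on $D$. The set $D$ is closed and convex and contains $\Omega$.*

(ii) *$m(a)\in\Omega$ for $a\in D$. On $D$, the mapping $T$ coincides with the orthogonal reflection $R$ of $H$ in the closed linear span of $\Omega$.*

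(iii) *$T_nS_na=R_na\in D$ for $a\in D$.*

**Proof.** (i) If $T^2a=a$, then $\|Ta\|=\|a\|$. Inequality (13) with $\varepsilon=0$ gives $Ta=Na$ and $\langle q,Ta\rangle=0$. The same argument applies to $Ta$.

Conversely, every $b\in E$ satisfies $P_C(b-\lambda q)=b$ for $\lambda>0$. Thus $Na\in E$ implies $Ta=Na$. This proves the formula for $D$.

The graph of $T|_D$ is therefore the intersection of $E\times E$ with the fixed point set of the nonexpansive mapping
$$(x,y)\mapsto(Ny,Nx),\qquad(x,y)\in C\times C.\tag{14}$$
By Lemma 1 this graph is closed and convex. Hence $D$ is closed and convex, and $T|_D$ is affine. Clearly $\Omega=\Gamma\cap\mathrm{Fix}(T)\subset D$.

(ii) The affine involution $T|_D$ fixes $m(a)$, so $m(a)\in\Omega$. A nonexpansive involution is an isometry. Since $T0=0$, the mapping $T|_D$ preserves inner products. For $p\in\Omega$ we get $\langle Ta,p\rangle=\langle Ta,Tp\rangle=\langle a,p\rangle$, so $d(a)\perp\Omega$. Therefore $Ra=m(a)-d(a)=Ta$.

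(iii) We have $S_na=a$. The point $u=\varepsilon_na+(1-\varepsilon_n)Ta$ lies in $D\subset E$. Thus $P_C(a-\lambda_n\nabla f(a))=P_C(u-\lambda_nq)=u$, and $T_na=(u-\theta_na)/(1-\theta_n)=R_na$. □

Put $U_n=(I-s_nA)T_nS_n+s_nV$. The two schemes can be written as
$$x_{n+1}=P_C(U_nx_n+s_ne_n),\qquad z_{n+1}=P_DU_nz_n.$$
For $c\in D$ we have
$$U_nc=R_nc-s_nG_n(c),\qquad G_n(c):=AR_nc-Vc.$$
The mapping $I-s_nA$ has Lipschitz constant at most $1-\bar\gamma s_n+Ms_n^2$. Hence $U_n$ has Lipschitz constant at most $1-\kappa s_n+Ms_n^2$.

**Proposition 3.** *The sequences $\{x_n\}$ and $\{z_n\}$ are bounded. Moreover, there is a set $\mathcal G$ of indices with the following properties.*

(i) *If $W$ is a finite interval of indices with $\sum_{n\in W}s_n\le1$, then $\sum_{n\in W\setminus\mathcal G}s_n\le M\max_{n\in W}\sqrt{s_n}$.*

(ii) *If $n_k\in\mathcal G$ and $n_k\to\infty$, then all weak cluster points of $\{x_{n_k}\}$ and $\{x_{n_k+1}\}$ belong to $D$.*

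**Proof.** Since $U_n0=-s_ng$, for large $n$ we have
$$\|x_{n+1}\|\le(1-\kappa s_n/2)\|x_n\|+s_n(\|g\|+1),$$
and likewise for $z_n$. Thus both sequences are bounded and $e_n\to0$.

(i) Put $\Delta_n=\|x_n\|^2-\|w_n\|^2\ge0$, with $\Delta_n=0$ for $n<0$. Since $\|x_{n+1}\|\le\|w_n\|+Ms_n$,
$$\Delta_n\le\|x_n\|^2-\|x_{n+1}\|^2+Ms_n\qquad(n\ge0).$$
Hence $\sum_{n\in W}\Delta_{n+j}\le M(1+|j|)$ for every $j\in\mathbb Z$. Define
$$\hat\Delta_n=\sum_{j\in\mathbb Z}2^{-|j|}\Delta_{n+j},\qquad\mathcal G=\{n:\hat\Delta_n\le\sqrt{s_n}\}.$$
Then $\sum_{n\in W}\hat\Delta_n\le M$, and $s_n\le\sqrt{s_n}\,\hat\Delta_n$ for $n\notin\mathcal G$. This gives (i).

(ii) We have $\Delta_{n_k+j}\to0$ for each $j\in\mathbb Z$. Use (11), together with the bound $\|x_{n+1}-y\|\le\|w_n-y\|+Ms_n$ for $y\in C$. For every $j$ and $i$ we obtain
$$x_{n_k+j+1}-Nx_{n_k+j}\to0,\qquad\langle q,x_{n_k+j}\rangle\to0,\qquad x_{n_k+j}-Q_{i,\underline r_i}x_{n_k+j}\to0.\tag{15}$$

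Given any subsequence, we may refine it so that $(x_{n_k},x_{n_k+1})\rightharpoonup(a,b)$ and, for all $j\in\mathbb Z$, the limits
$$\rho_0(j)=\lim_k\|x_{n_k+j}\|^2,\qquad\rho_i(j)=\lim_k\|x_{n_k+j+i}-x_{n_k+j}\|^2\quad(i=1,2)$$
exist. By (15), each $\rho_i$ is bounded and nonincreasing in $j$. It therefore has a finite limit as $j\to-\infty$.

Apply Lemma 4 to $x_{n_k+j}$ and $x_{n_k+j+1}$, and let $k\to\infty$. This yields
$$\begin{aligned}&|\rho_2(j)+2\rho_0(j+1)-\rho_0(j)-\rho_0(j+2)|\\&\qquad\le M\Big(\sqrt{\rho_0(j)-\rho_0(j+2)}+\sqrt{\rho_1(j)-\rho_1(j+1)}\Big).\end{aligned}$$
Thus $\rho_2(j)\to0$ as $j\to-\infty$. Being nonnegative and nonincreasing, $\rho_2$ vanishes identically.

Consequently $x_{n_k}-Nx_{n_k+1}\to0$ and $x_{n_k+1}-Nx_{n_k}\to0$. Lemma 1, applied to (14), gives $b=Na$ and $a=Nb$. By (15) and Lemma 1, $a,b\in E$. Hence $a,b\in D$. □

**Theorem 1.** *Assume (H1)–(H4). Then the sequence $\{x_n\}$ defined by (9) is relatively compact in norm, and*
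$$\|x_n-z_n\|\to0$$
*for every sequence $\{z_n\}$ defined by (10). If in addition $\varepsilon_n\to0$, as in scheme (3), then*
$$x_{n+2}-x_n\to0\qquad\text{and}\qquad\operatorname{dist}\Big(\frac{x_n+x_{n+1}}2,\Omega\Big)\to0.$$

**Proof.** We proceed in four steps.

**Step 1. A comparison inequality.** By (6) and the Lipschitz bound for $U_n$,
$$\|x_{n+1}-b\|^2\le(1-2\kappa s_n)\|x_n-c\|^2+2\langle U_nc-b,x_{n+1}-b\rangle+o(s_n),\tag{16}$$
uniformly for $b\in C$ and $c\in D$ in bounded sets. Taking $b=R_nc$ gives
$$\|x_{n+1}-R_nc\|^2\le(1-2\kappa s_n)\|x_n-c\|^2-2s_n\langle G_n(c),x_{n+1}-R_nc\rangle+o(s_n).\tag{17}$$

For $i\le j$, the point $R_{j-1}\cdots R_ic$ lies on the segment $[c,Rc]$. Thus, for $c\in D$ with $\|c\|\le\sup_n\|x_n\|$,
$$\|x_j-R_{j-1}\cdots R_ic\|^2\le\|x_i-c\|^2+M\sum_{i\le t<j}s_t.\tag{18}$$

By Proposition 3(i), every sufficiently late interval whose $s$-sum exceeds a fixed positive number meets $\mathcal G$. Hence, for each $h\in[0,\frac12]$ and all large $n$, there are indices $p(n)\le n$ with
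$$p(n)\in\mathcal G,\qquad p(n)\to\infty,\qquad\sum_{p(n)\le j<n}s_j\to h.\tag{19}$$

**Step 2. Compactness.** Let
$$\rho=\sup\Big\{\limsup_k\|x_{n_k}-y\|^2:\ n_k\to\infty,\ x_{n_k}\rightharpoonup y\Big\}.$$
We show that $\rho=0$. We use the identity
$$\|y_k-c_k\|^2=\|y_k-y\|^2+\|y-c\|^2+o(1)\quad\text{whenever }y_k\rightharpoonup y\text{ and }c_k\to c.\tag{20}$$

Fix $h\in(0,\frac12]$. The constants below do not depend on $h$. Choose $x_{n_k}\rightharpoonup y^*$ with $\lim_k\|x_{n_k}-y^*\|^2\ge\rho-h^2$. By (20),
$$\liminf_k\|x_{n_k}-c_k\|^2\ge\rho-h^2\quad\text{for every relatively compact sequence }\{c_k\}.\tag{21}$$

Let $p_k=p(n_k)$ be given by (19). By Proposition 3(ii), we may assume that $x_{p_k}\rightharpoonup c\in D$. For $p_k\le j\le n_k$, put
$$c_j^k=R_{j-1}\cdots R_{p_k}c\in[c,Rc],\qquad\Phi_j^k=\|x_j-c_j^k\|^2.$$
The definition of $\rho$ gives $\limsup_k\Phi^k_{p_k}\le\rho$, and (21) gives $\liminf_k\Phi^k_{n_k}\ge\rho-h^2$. By (18), uniformly in $j$,
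$$\rho-Mh-o(1)\le\Phi_j^k\le\rho+Mh+o(1).\tag{22}$$

Take any $j_k\in\mathcal G\cap[p_k,n_k)$. Every subsequence has a further subsequence along which
$$x_{j_k+1}\rightharpoonup y\in D,\qquad c^k_{j_k+1}\to c',\qquad G_{j_k}(c^k_{j_k})\text{ converges in norm}.$$
The last two assertions hold because $[c,Rc]$ is compact.

Apply (18) to the point $y$ between the indices $j_k+1$ and $n_k$. The segment $[y,Ry]$ is compact, so (21) yields
$$\liminf_k\|x_{j_k+1}-y\|^2\ge\rho-Mh.$$
Together with (20) and the upper bound in (22), this gives $\|y-c'\|^2\le Mh$. Since $j_k$ was arbitrary,
$$\limsup_k\ \max_{j\in\mathcal G\cap[p_k,n_k)}\big|\langle G_j(c_j^k),x_{j+1}-c^k_{j+1}\rangle\big|\le M\sqrt h.$$

Now sum (17), with $c=c_j^k$, over $p_k\le j<n_k$. By Proposition 3(i), the inner products with indices outside $\mathcal G$ contribute $o(1)$. Letting $k\to\infty$ and using (22), we get
$$\rho-h^2\le\rho-2\kappa h(\rho-Mh)+Mh^{3/2}.$$
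Thus $\rho\le M\sqrt h$, and so $\rho=0$. Every weakly convergent subsequence of $\{x_n\}$ therefore converges in norm, and $\{x_n\}$ is relatively compact.

**Step 3. Approach to $D$.** By Step 2 and Proposition 3(ii), $\operatorname{dist}(x_n,D)\to0$ along $\mathcal G$. Use (19) with $h=0$, and then (18) with $i=p(n)$ and $c=P_Dx_{p(n)}$. It follows that $\operatorname{dist}(x_n,D)\to0$ along the whole sequence.

**Step 4. Comparison with the reduced scheme.** Since $R_nz_n\in D$,
$$\|U_nz_n-z_{n+1}\|\le Ms_n,\qquad\|z_{n+1}-R_nz_n\|\le Ms_n.\tag{23}$$
The vector $U_nz_n-z_{n+1}$ is normal to $D$ at $z_{n+1}$. Hence
$$\langle U_nz_n-z_{n+1},x_{n+1}-z_{n+1}\rangle\le Ms_n\operatorname{dist}(x_{n+1},D)=o(s_n).$$
Inequality (16), with $c=z_n$ and $b=z_{n+1}$, and Lemma 2 give $x_n-z_n\to0$.

If $\varepsilon_n\to0$, then (23) gives $z_{n+1}-Rz_n\to0$. The last two assertions follow from Proposition 2(ii). □

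**Definition 2.** The *threshold* of the problem is the largest $\beta_*\in[0,1]$ such that
$$\langle g,m(a)-\tilde x\rangle\ge\beta_*|\langle g,d(a)\rangle|,\quad\forall a\in D.\tag{24}$$
It exists because $m(a)\in\Omega$, so that the left side is nonnegative by (4).

**Theorem 2.** *Assume (H1)–(H4). Let $\beta$ be the imbalance and $\beta_*$ the threshold. Then the sequence defined by (9) satisfies*
$$\limsup_{n\to\infty}\|x_n-\tilde x\|\le\frac{(\beta-\beta_*)^+}{1+\beta_*}\cdot\frac{\|(A-V)\tilde x\|}{\kappa}.\tag{25}$$
*Moreover, for every initial point the following statements are equivalent:*

(a) *$x_n\to\tilde x$ in norm;*

(b) *$\{x_n\}$ converges weakly;*

(c) *$x_{n+1}-x_n\rightharpoonup0$;*

(d) *$\beta\le\beta_*$.*

**Proof.** By Theorem 1 we may work with $z_n=m_n+d_n$, where $m_n=m(z_n)$ and $d_n=d(z_n)$. Note that $R_nz_n=m_n-(1-2\delta_n)d_n$.

**Step 1. An energy inequality.** Since $m_n\perp d_n$,
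$$\|R_nz_n\|^2=\|z_n\|^2-4\delta_n(1-\delta_n)\|d_n\|^2\le\|z_n\|^2-2(1-\bar\varepsilon)\varepsilon_n\|d_n\|^2.$$
We also have
$$\|U_nz_n-U_n0\|\le(1-\bar\gamma s_n)\|R_nz_n\|+ls_n\|z_n\|+Ms_n^2,$$
and (6) gives $\|z_{n+1}\|^2\le\|U_nz_n-U_n0\|^2-2s_n\langle g,z_{n+1}\rangle$. Therefore, for large $n$,
$$\|z_{n+1}\|^2\le(1-2\kappa s_n)\|z_n\|^2-(1-\bar\varepsilon)\varepsilon_n\|d_n\|^2-2s_n\langle g,z_{n+1}\rangle+o(s_n).\tag{26}$$

**Step 2. Proof of (25).** Put $\vartheta=(\beta-\beta_*)^+/(1+\beta_*)$. For $a\in D$, inequality (24) gives
$$(1+\beta_*)|\langle g,d(a)\rangle|\le\max\{\langle g,a\rangle,\langle g,Ra\rangle\}\le\|g\|\|a\|.$$
Using (24) once more, we get
$$\beta|\langle g,d(a)\rangle|-\langle g,m(a)\rangle\le\vartheta\|g\|\|a\|.\tag{27}$$

Set $\phi_n=(-1)^n\langle g,d_n\rangle$, and
$$\sigma_n=s_n\big((-1)^n-\beta\big),\qquad\sigma_n'=s_n\big(-(-1)^n-\beta\big).$$
Then
$$-s_n\langle g,z_{n+1}\rangle=s_n\big(\beta|\phi_{n+1}|-\langle g,m_{n+1}\rangle\big)+\sigma_n\phi_{n+1}^++\sigma'_n\phi_{n+1}^-.\tag{28}$$
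By (23), $|\phi_{n+1}-(1-2\delta_n)\phi_n|\le Ms_n$. Hence, for large $n$,
$$\phi_n^\pm-(1-\tau_n)\phi^\pm_{n+1}\le|\phi_{n+1}-\phi_n|+\tau_n|\phi_n|\le M(s_n+\varepsilon_n\|d_n\|).$$

In view of (8), Lemma 5 applies to the pairs $(\sigma_n,\phi_n^+)$ and $(\sigma_n',\phi_n^-)$, with $\xi_n=\|d_n\|$ and $c=(1-\bar\varepsilon)/4$. The resulting terms in $\varepsilon_n\|d_n\|^2$ are absorbed by the negative term in (26). Combining (26)–(28) with $\|z_{n+1}\|\le\|z_n\|+Ms_n$, we find $\chi_n\to0$ such that
$$\|z_{n+1}\|^2\le(1-2\kappa s_n)\|z_n\|^2+2\vartheta\|g\|s_n\|z_n\|+\chi_{n+1}-\chi_n+o(s_n).$$
Now $2\vartheta\|g\|\|z_n\|\le\kappa\|z_n\|^2+\vartheta^2\|g\|^2/\kappa$. So $a_n=\|z_n\|^2-\chi_n$ satisfies
$$a_{n+1}\le(1-\kappa s_n)a_n+\kappa s_n\big(\vartheta^2\|g\|^2/\kappa^2+o(1)\big).$$
Lemma 2 gives (25). In particular, (d) implies (a).

**Step 3. Equivalence of (a), (b) and (c).** Clearly (a) implies (b), and (b) implies (c). Assume (c). By compactness, $x_{n+1}-x_n\to0$ in norm. By (23),
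$$z_{n+1}-z_n=-2(1-\delta_n)d_n+O(s_n),$$
so $d_n\to0$. Since $\langle g,m_n\rangle\ge0$, we have $\liminf_n\langle g,z_n\rangle\ge0$. Now (26) and Lemma 2 give $z_n\to0$.

**Step 4. (a) implies (d).** Suppose that $z_n\to0$. Fix $a\in D$ and put $c_n=R^na\in D$. The projection inequality $\langle U_nz_n-z_{n+1},c_{n+1}-z_{n+1}\rangle\le0$ and (23) give
$$\langle U_nz_n-z_{n+1},c_{n+1}\rangle\le o(s_n).$$
Here $U_nz_n=Rz_n-s_ng+o(\tau_n)$ and $\langle Rz_n,c_{n+1}\rangle=\langle z_n,c_n\rangle$. Thus
$$s_n\langle g,c_{n+1}\rangle\ge\langle z_n,c_n\rangle-\langle z_{n+1},c_{n+1}\rangle-o(\tau_n).$$
Sum over a window, using $c_{n+1}=m(a)-(-1)^nd(a)$. Then repeat the argument with $Ra$ in place of $a$. We obtain
$$\limsup_W\Big(|\langle g,d(a)\rangle|\,\Big|\sum_{k\in W}(-1)^ks_k\Big|-\langle g,m(a)\rangle\sum_{k\in W}s_k\Big)\le0.$$
By the minimality of $\beta$, it follows that $\beta|\langle g,d(a)\rangle|\le\langle g,m(a)\rangle$. This holds for every $a\in D$, and $\beta\le1$. Hence $\beta\le\beta_*$. □

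**Remark 2.** By Proposition 2(i), every $a\in D$ satisfies $\nabla f(a)-\nabla f(Ta)=L(a-Ta)$. If no two distinct points of $C$ are related in this way, then $D=\Omega$ and $\beta_*=1$. In that case (C1) and (C2) suffice.

Nontrivial cycles do occur for least squares. For $f(x)=\frac12\|Kx-b\|^2$ with $K$ bounded and linear and $L=\|K\|^2$, Proposition 2 gives
$$D=\{m+d:\ m\in\Omega,\ K^*Kd=Ld,\ m\pm d\in\Gamma\}.$$

**Theorem 3.** *Assume (H1)–(H4). Suppose that $\delta_n=\omega s_n+o(s_n)$ for some $\omega\ge0$; for scheme (3) this holds with $\omega=1$. Suppose also that, for some $\beta_0\in[-1,1]$,*
$$\lim_W\sum_{k\in W}\big((-1)^k-\beta_0\big)s_k=0.\tag{29}$$
*Then $\beta=|\beta_0|$, and $x_{2k}\to a$ and $x_{2k+1}\to Ta$ in norm. Here $a$ is the unique point of $D$ such that, for all $c\in D$,*
$$\frac{1+\beta_0}2\langle ATa-Va,Tc-Ta\rangle+\frac{1-\beta_0}2\langle Aa-VTa,c-a\rangle+\omega\langle a-Ta,c-a\rangle\ge0.\tag{30}$$

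**Proof.** Since $\varepsilon_n\le2\delta_n$, we have $\tau_n=O(s_n)$. Late maximal windows thus have $s$-sums bounded away from zero, and (29) gives $\beta=|\beta_0|$.

For $c\in D$, define
$$\Psi_1(c)=R(ARc-Vc)+\omega(c-Rc),\qquad\Psi_{-1}(c)=Ac-VRc+\omega(c-Rc).$$
Since $R$ is an orthogonal reflection, both mappings are Lipschitz and $\kappa$-strongly monotone on $D$. So is
$$\Psi=\frac{1+\beta_0}2\Psi_1+\frac{1-\beta_0}2\Psi_{-1}.$$
Inequality (30) says that $\langle\Psi(a),c-a\rangle\ge0$ for all $c\in D$. It therefore has a unique solution.

The reflection $R$ preserves $D$ and so commutes with $P_D$. Hence $\hat z_n=R^nz_n$ satisfies
$$\hat z_{n+1}=P_D\big[\hat z_n-s_n\Psi_{(-1)^n}(\hat z_n)+o(s_n)\big].$$
Put
$$v=\tfrac12\big(\Psi_1(a)-\Psi_{-1}(a)\big),\qquad\phi_n=\langle v,a-\hat z_n\rangle,\qquad\sigma_n=\big((-1)^n-\beta_0\big)s_n.$$
Then $\Psi_{\pm1}(a)=\Psi(a)+(\pm1-\beta_0)v$ and $|\phi_{n+1}-\phi_n|\le Ms_n$. Strong monotonicity and (30) give
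$$\|\hat z_{n+1}-a\|^2\le(1-2\kappa s_n)\|\hat z_n-a\|^2+2\sigma_n\phi_{n+1}+o(s_n).$$

Apply Lemma 5 to $(\sigma_n,\phi_n^+)$ and $(-\sigma_n,\phi_n^-)$, with $\xi_n=0$. This bounds $2\sigma_n\phi_{n+1}$ by $\chi_{n+1}-\chi_n+o(s_n)$ for some $\chi_n\to0$. Lemma 2, applied to $\|\hat z_n-a\|^2-\chi_n$, gives $\hat z_n\to a$. Theorem 1 completes the proof. □

**Example 1** (Every threshold occurs, and (25) is sharp). Let $t\in[0,1)$ and $H=\mathbb R^2$. Take $J=0$ and
$$C=\{(u,v):u\ge\sqrt t\,|v|\},\qquad f(u,v)=\tfrac L2v^2,\qquad A=\kappa I,\qquad V\equiv-(\sqrt t,1).$$
Then $T(u,v)=(u,-v)$, $D=C$ and $\Omega=[0,\infty)\times\{0\}$. Moreover, $\tilde x=0$, $g=(\sqrt t,1)$ and $\beta_*=t$. (The value $\beta_*=1$ occurs in Remark 2.)

Let $t<\beta_0\le1$ and
$$s_n=\frac{1+\beta_0(-1)^n}{n+5},$$
and let $\delta_n$ be as in Theorem 3. Condition (29) holds because the series $\sum_n((-1)^n-\beta_0)s_n$ converges. Here $\Psi(u,v)=\big(\kappa u+\sqrt t,\ (\kappa+2\omega)v-\beta_0\big)$. The solution of (30) is
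$$a=r(\sqrt t,1),\qquad r=\frac{\beta_0-t}{\kappa(1+t)+2\omega}.$$
Indeed, $\Psi(a)=(1+\kappa r)(\sqrt t,-t)$ is orthogonal to $a$ and has nonnegative inner product with every point of $C$. For $\varepsilon_n=0$ we have $\omega=0$, and equality holds in (25).

For scheme (3), take $\kappa=\frac32$, $t=\frac14$ and $\beta_0=\frac12$. Then
$$x_{2k}\to\big(\tfrac1{31},\tfrac2{31}\big),\qquad x_{2k+1}\to\big(\tfrac1{31},-\tfrac2{31}\big).$$
The midpoints converge to $(\frac1{31},0)$, which lies in $\Omega$ but is not $\tilde x$.

**Corollary 1.** *Let the parameters satisfy (H4). Then (9) converges strongly to $\tilde x$ for all data satisfying (H1)–(H3) if and only if*
$$\lim_W\sum_{k\in W}(-1)^ks_k=0.$$
*This condition holds in each of the following cases:*

(i) *$\sum_n(-1)^ns_n$ converges, in particular if $\sum_n|s_{n+1}-s_n|<\infty$;*

(ii) *$|s_{n+1}-s_n|=o(s_n+\varepsilon_n)$, in particular if $s_{n+1}/s_n\to1$;*

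(iii) *$s_n=o(\varepsilon_n)$, in particular if $\limsup_n\lambda_n<2/L$.*

**Proof.** The condition says that $\beta=0$. It is sufficient by Theorem 2. It is necessary by Theorem 2 and the data of Example 1 with $t=0$. Case (i) is the Cauchy criterion. In case (ii), pair consecutive terms. In case (iii), $\sum_{k\in W}s_k\to0$. □

Thus the parameter conditions of [1,2] are special cases. The corollary also covers
$$s_n=\frac{2+\cos(n\pi/2)}{n+7},\tag{31}$$
which satisfies neither $\sum_n|s_{n+1}-s_n|<\infty$ nor $s_{n+1}/s_n\to1$.

**Example 2** (The gradient structure is needed). If $\nabla f$ is replaced by an arbitrary $\frac1L$-ism mapping on $C=H$, then $T$ can be any nonexpansive mapping. Consider (9) in the form $x_{n+1}=s_nu+(1-s_n)Tx_n$, with $T$ unitary. The sequence $\hat x_n=T^{-n}x_n$ satisfies
$$\hat x_{n+1}=(1-s_n)\hat x_n+s_nT^{-n-1}u.$$

(i) Let $H=\mathbb C$, $Tx=ix$ and $u=1$, and use the weights (31). Then $\beta=0$ and $D=\{0\}$. The series $\sum_ns_n(i^{-n}-\frac14)$ converges, so summation by parts gives $\hat x_n\to-i/4$. Hence $|x_n|\to\frac14$, and the conclusions of Theorems 1 and 2 fail.

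(ii) Let $\nu$ be the law of $\exp\big(2\pi i\sum_{j\ge1}\xi_j2^{-j^2}\big)$, where the $\xi_j$ are independent fair bits. Let $T$ be multiplication by $z$ on $L^2(\nu)$, and let $u=1$. With $n_j=2^{j^2}$ we have $T^{n_j}u\to u$.

Put $s_{n_j-1}=1/(j+1)$, and $s_n=0$ for all other $n$. Then $\hat x_n\to u$, so $x_n-T^nu\to0$. Since $\nu$ has no atoms, Wiener's lemma shows that the unit vectors $T^nu$ have a weakly null subsequence. Thus $\{x_n\}$ is not even relatively compact.

## References

1. Xu, H.-K. Averaged mappings and the gradient-projection algorithm. *J. Optim. Theory Appl.* **2011**, *150*, 360–378.
2. Ceng, L.-C.; Ansari, Q.H.; Yao, J.-C. Some iterative methods for finding fixed points and for solving constrained convex minimization problems. *Nonlinear Anal.* **2011**, *74*, 5286–5302.
3. Ceng, L.-C.; Postolache, M.; Wen, C.-F.; Yao, Y. Variational inequalities approaches to minimization problems with constraints of generalized mixed equilibria and variational inclusions. *Mathematics* **2019**, *7*, 270.
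4. Jung, J.S. A general composite iterative method for strictly pseudocontractive mappings in Hilbert spaces. *Fixed Point Theory Appl.* **2014**, *2014*, 173.
5. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, *73*, 957–961.
6. Wittmann, R. Approximation of fixed points of nonexpansive mappings. *Arch. Math.* **1992**, *58*, 486–491.
7. Xu, H.-K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
8. Chidume, C.E.; Chidume, C.O. Iterative approximation of fixed points of nonexpansive mappings. *J. Math. Anal. Appl.* **2006**, *318*, 288–295.
9. Suzuki, T. A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. *Proc. Am. Math. Soc.* **2007**, *135*, 99–106.
10. Suzuki, T. Reich's problem concerning Halpern's convergence. *Arch. Math.* **2009**, *92*, 602–613.
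11. Sulaver, E. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. *arXiv* **2026**, arXiv:2612.09454.
12. Goles, E.; Olivos, J. Periodic behaviour of generalized threshold functions. *Discrete Math.* **1980**, *30*, 187–189.
13. Chen, L.; Bruna, J. Beyond the edge of stability via two-step gradient updates. *arXiv* **2022**, arXiv:2206.04172.
14. Kushner, H.J.; Clark, D.S. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*; Springer: New York, NY, USA, 1978.
15. Wang, I.-J.; Chong, E.K.P.; Kulkarni, S.R. Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. *Adv. Appl. Probab.* **1996**, *28*, 784–801.
16. Lindley, D.V. The theory of queues with a single server. *Proc. Camb. Philos. Soc.* **1952**, *48*, 277–289.
17. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
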